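\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}

\title{Sharp Two-Sided Bounds for Radial Sub-Gamma Poles\\ of Infinitely Divisible Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(X\) be a centered infinitely divisible random vector with finite second moment, cumulant \(K_X\) and covariance \(\Sigma\). Its radial pole \(C_X(t)\) is the least right sub-gamma scale of \(\ip tX\) at the true variance. Chen and Wang placed \(C_X\) between the gauge of the exponential-moment domain and one third of the positive jump radius, two bounds whose ratio can be infinite. We close this gap. If \(\Theta_X\) is the gauge of the set \(\{t:9K_X(t)\le(\e^3-4)\,t^\top\Sigma t\}\), then \(\kappa\Theta_X\le C_X\le\Theta_X\) with \(\kappa=0.7202\ldots\), both constants are attained, and \(\Theta_X\) never exceeds the jump-radius bound. With \(N-1\) gauges of the same kind, the pole is determined within the factor \(\sec^2(\pi/2N)\). We prove a triangle inequality for \(C_X\) with a loss that is logarithmic in a variance ratio; the loss is exactly optimal when the dimension and the number of summands are unrestricted. The pole is locally Lipschitz on the interior of the cone where it is finite. In dimension at least two, and under exponential moments near the origin, a L\'evy measure gives a subadditive pole for every Gaussian component if and only if its pure-jump pole equals the domain gauge. This equality holds for all log-convex radial L\'evy densities.
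\end{abstract}

\section{Introduction}\label{sec:introduction}

A right sub-gamma bound for a centered random variable \(Y\) is an inequality
\begin{equation}\label{eq:subgamma}
 \log\E\e^{sY}\le\frac{vs^2}{2(1-cs)},\qquad 0\le s<1/c.
\end{equation}
It is the usual route to Bernstein tail estimates \cite{BLM}. The variance factor \(v\) cannot be less than \(\operatorname{Var}Y\), and at that value the quality of the bound depends only on the scale \(c\).

Chen and Wang \cite{CW} studied the least such scale, \(C_X(t)\), for the projections \(Y=\ip tX\) of a centered infinitely divisible vector with finite second moment. Write \(K_X\) for the cumulant and \(V_X(t)\) for the variance of \(\ip tX\). They expressed \(C_X(t)\) as a supremum along the ray through \(t\), and showed that \(C_X\) is the least homogeneous denominator in a Bernstein bound for \(K_X\) with numerator \(V_X\). Their geometric description of this minimum, under exponential moments near the origin, is the sandwich
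\begin{equation}\label{eq:old}
 p_X\le C_X\le b_X/3.
\end{equation}
Here \(p_X\) is the gauge of the domain of \(K_X\), and \(b_X\) is the positive support function of the L\'evy measure. They also showed that \(C_X\) can fail to be subadditive, proved continuity when \(K_X\) is finite everywhere and the covariance is nonsingular, and asked which structural conditions force subadditivity.

The bounds \eqref{eq:old} do not determine the size of the pole. For a compound Poisson vector with nondegenerate Gaussian jumps they read \(0\le C_X(t)\le\infty\). The scalar papers \cite{Chen,CWd} add the lower bound given by the third cumulant and solve several families. The later paper \cite{CWf} describes the least scale as a function of \(v\ge\operatorname{Var}Y\), including its behavior at the two ends of this range.

A separate literature derives Bernstein bounds from a single exponential moment, usually an Orlicz norm; see \cite[Section 2.2]{VW} and \cite{GL,Wellner,Pinelis22}. The variance factor obtained in that way is in general larger than the variance. The same is true of the threshold bound in \cite[Proposition 4.10]{CWf}, which is the closest precursor of our main estimate. Sharp constants between an Orlicz norm and an optimal parameter are known in the sub-Gaussian case \cite{LZ}.

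We show that one exponential moment determines the pole at the \emph{exact} variance, up to sharp universal constants. Put
\[
 \Theta_X(t)=\inf\Bigl\{a>0:K_X(t/a)\le\frac{\e^3-4}{9}\,V_X(t/a)\Bigr\},
 \qquad \kappa=\frac{2\e^3-17}{2\e^3-8}=0.7202\ldots.
\]
Our main result, Theorem~\ref{thm:sandwich}, states that
\begin{equation}\label{eq:new}
 \max\{p_X,\kappa\Theta_X\}\le C_X\le\Theta_X\le b_X/3
\end{equation}
in every dimension, with no moment assumption beyond finite variance. Poisson laws attain the upper constant, and compound Poisson laws with exponential jumps attain the lower one. No other level in place of \((\e^3-4)/9\) gives as small a ratio between the two constants. Finitely many universal levels bring the ratio as close to one as desired (Theorem~\ref{thm:levels}).

The same method measures the failure of convexity. We find the sharp price of lowering a variance factor to the true variance (Theorem~\ref{thm:inflation}). From it we deduce a triangle inequality with the optimal dimension-free loss (Theorem~\ref{thm:triangle}). We also prove local Lipschitz continuity on the interior of the cone \(\{C_X<\infty\}\), without the two hypotheses of the continuity theorem in \cite{CW} (Theorem~\ref{thm:lipschitz}). Finally, for \(d\ge2\) and under exponential moments near the origin, we answer the subadditivity question for conditions that involve only the L\'evy measure (Theorem~\ref{thm:subadditive}). The gamma-ray formula of \cite{CW} extends to a class that contains all log-convex radial L\'evy densities (Theorem~\ref{thm:radial}).

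The factorization of the cumulant and the variational formula are taken from \cite{CW,CWf}. Our main tool is a comparison with the Poisson law. Such comparisons for bounded jumps go back to Bennett \cite{Bennett}; see also \cite{Houdre,Pinelis14,LV}. Here the bound on the jumps is replaced by one integral inequality, by means of the classical method for comparing quasi-arithmetic means \cite[Chapter III]{HLP}.

Section~\ref{sec:sandwich} proves the comparison and the sandwich. Section~\ref{sec:geometry} contains the triangle inequality, Section~\ref{sec:regularity} the regularity theorem, and Section~\ref{sec:models} the results on subadditivity. Section~\ref{sec:discussion} lists what remains open.

\section{Poisson comparison and the sharp sandwich}\label{sec:sandwich}

Throughout, \(X\) is a centered infinitely divisible vector in \(\R^d\) with finite second moment, Gaussian covariance \(A\), L\'evy measure \(\nu\) and covariance \(\Sigma\). Thus \cite{Sato}
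\[
 K_X(t)=\tfrac12t^\top At+\int\bigl(\e^{\ip tx}-1-\ip tx\bigr)\,\nu(dx)\in[0,\infty],
 \qquad V_X(t)=t^\top\Sigma t=t^\top At+\int\ip tx^2\,\nu(dx).
\]
The function \(K_X\) is convex. We use \(1/0=\infty\) and \(1/\infty=0\), and set
\[
 p_X(t)=\inf\{a>0:K_X(t/a)<\infty\},\qquad
 b_X(t)=\sup\{\ip tx:x\in\supp\nu\cup\{0\}\}.
\]
Both are sublinear with values in \([0,\infty]\). Let \(D_X\) be the interior of \(\{K_X<\infty\}\). If \(0\in D_X\), then \(p_X\) is the Minkowski functional of \(D_X\).

Define
\[
 g(z)=\frac{2(\e^z-1-z)}{z^2}=2\int_0^1(1-\beta)\e^{z\beta}\,d\beta.
\]
This is an increasing convex bijection of \(\R\) onto \((0,\infty)\), with \(g(0)=1\). Its Taylor coefficients satisfy \(2/(k+2)!\le3^{-k}\), with equality only for \(k=0,1\). Hence
\begin{equation}\label{eq:g}
 \frac{1-1/g(z)}{z}<\frac13\quad(z>0),\qquad
 \lim_{z\downarrow0}\frac{1-1/g(z)}{z}=\frac13 .
\end{equation}

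Suppose \(V_X(t)>0\). Let \(H_t\) be the sum of \((t^\top At)\delta_0\) and the image of \(\ip tx^2\nu(dx)\) under \(x\mapsto\ip tx\). Let \(Y_t\) have law \(H_t/V_X(t)\). As in \cite[Theorem 2.2]{CW},
\[
 M_t(s):=\E g(sY_t)=\frac{2K_X(st)}{s^2V_X(t)},\qquad s>0,
\]
and \(b_X(t)=(\esssup Y_t)_+\). The function \(M_t\) is convex and lower semicontinuous on \([0,\infty)\), with \(M_t(0)=1\). By dominated convergence, it is continuous on \([0,s]\) whenever \(M_t(s)<\infty\).

For \(r\ge1\), let \(C_X^r(t)\) be the infimum of the \(c\ge0\) for which \(\ip tX\) satisfies \eqref{eq:subgamma} with \(v=rV_X(t)\). The radial pole is \(C_X=C_X^1\). A scale \(c\) is feasible exactly when \(1-r/M_t(s)\le cs\) for all \(s>0\). This gives the variational formula of \cite[Theorem 2.4]{CW} and \cite[Theorem 3.3]{CWf}:
\begin{equation}\label{eq:var}
 C_X^r(t)=\sup_{s>0}F_t^r(s)_+,\qquad F_t^r(s)=\frac{1-r/M_t(s)}{s}\le\frac1s.
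\end{equation}
A finite infimum is attained. We write \(F_t=F_t^1\). Since \(F_t^r(s)=1/s\) for \(s>1/p_X(t)\), we have \(C_X^r\ge p_X\).

\begin{definition}[Level gauges]
For \(m>1\), let
\[
 \Theta_X^m(t)=\inf\Bigl\{a>0:K_X(t/a)\le\frac m2V_X(t/a)\Bigr\}\in[0,\infty].
\]
Put \(m_*=g(3)=2(\e^3-4)/9\), so that \(\Theta_X=\Theta_X^{m_*}\) and \(\kappa=1-1/m_*\).
\end{definition}

When \(V_X(t)>0\), the set \(\{s\ge0:M_t(s)\le m\}\) is a closed interval with endpoints \(0\) and \(1/\Theta_X^m(t)\). When \(V_X(t)=0\), all of \(p_X,b_X,C_X^r,\Theta_X^m\) vanish at \(t\), and we omit this case from the proofs. These functions are all positively homogeneous.

\begin{lemma}[Poisson comparison]\label{lem:comparison}
Let \(Y\) be a real random variable and \(z\in\R\). If \(\E g(Y)\le g(z)\), then
\[
 \E g(\lambda Y)\le g(\lambda z),\qquad 0<\lambda<1.
\]
The inequality is strict unless \(Y=z\) almost surely.
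\end{lemma}

\begin{proof}
Let \(h=g''/g'\) and \(x\ne0\). Substitute \(u=|x|\beta\) in the integrals for \(g'\) and \(g''\). This shows that \(|x|h(x)\) is the mean of the probability density on \((0,\infty)\) proportional to
\[
 w_x(u)=u\,(|x|-u)_+\,\e^{u\operatorname{sgn}x}.
\]
On \((0,|x|)\), the ratio \(w_{\lambda x}(u)/w_x(u)=(\lambda|x|-u)_+/(|x|-u)\) is nonincreasing and not constant. It therefore has negative covariance with \(u\) under this density, and so the mean for \(w_{\lambda x}\) is strictly less than the mean for \(w_x\). That is, \(\lambda h(\lambda x)<h(x)\) for all \(x\neq0\).

It follows that the positive function \(\varphi(x)=\lambda g'(\lambda x)/g'(x)\) is strictly decreasing on \(\R\). The function \(y\mapsto g(\lambda y)-\varphi(z)g(y)\) has derivative \(g'(y)(\varphi(y)-\varphi(z))\), so it has a strict global maximum at \(y=z\). Thus
\[
 g(\lambda y)-g(\lambda z)\le\varphi(z)\bigl(g(y)-g(z)\bigr),
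\]
with equality only at \(y=z\). Take expectations.
\end{proof}

The function \(s\mapsto g(ys)\), \(y>0\), is the transform \(M_t\) of a centered Poisson variable with jump size \(y\). We use the lemma in the form
\begin{equation}\label{eq:crossing}
 M_t(s_0)\le g(ys_0)\quad\Longrightarrow\quad M_t(s)\le g(ys)\ \text{ for }0\le s\le s_0.
\end{equation}

\begin{theorem}[Sharp sandwich]\label{thm:sandwich}
For every \(t\in\R^d\),
\begin{equation}\label{eq:sandwich}
 \max\{p_X(t),\kappa\Theta_X(t)\}\le C_X(t)\le\Theta_X(t)\le\frac{b_X(t)}3.
\end{equation}
Moreover:
\begin{enumerate}
\item For every \(m>1\),
\begin{equation}\label{eq:level}
 \Bigl(1-\frac1m\Bigr)\Theta_X^m(t)\le C_X(t)\le\max\Bigl\{1,\frac{g^{-1}(m)}3\Bigr\}\Theta_X^m(t).
\end{equation}
Each of the two constants is attained by a law on \(\R\) with a finite positive pole.
\item The ratio of the upper to the lower constant in \eqref{eq:level} has its unique minimum \(1/\kappa=1.388\ldots\) at \(m=m_*\).
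\item Suppose \(0<\Theta_X(t)<\infty\). Then \(C_X(t)=\Theta_X(t)\) if and only if \(p_X(t)=\Theta_X(t)\) or \(\ip tX\) is a positive multiple of a centered Poisson variable.
\end{enumerate}
\end{theorem}

\begin{proof}
If \(s>1/\Theta_X^m(t)\), then \(M_t(s)>m\), and so \(C_X(t)\ge(1-1/m)/s\). Letting \(s\) decrease to \(1/\Theta_X^m(t)\) gives the lower bound in \eqref{eq:level}.

For the upper bound, let \(z=g^{-1}(m)>0\) and \(a>\Theta_X^m(t)\). Then \(M_t(1/a)\le g(z)\). For \(0<s\le1/a\), \eqref{eq:crossing} and \eqref{eq:g} give
\[
 F_t(s)\le\frac{1-1/g(azs)}{s}<\frac{az}3.
\]
For \(s\ge1/a\) we have \(F_t(s)\le1/s\le a\). Hence \(C_X(t)\le a\max\{1,z/3\}\), which proves \eqref{eq:level}.

If \(a>b_X(t)/3\), then \(Y_t/a\le3\) almost surely, so \(M_t(1/a)\le m_*\). Thus \(\Theta_X(t)\le b_X(t)/3\). Together with \(C_X\ge p_X\) and the case \(m=m_*\) of \eqref{eq:level}, this proves \eqref{eq:sandwich}.

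For attainment take \(d=1\) and \(t=1\). If \(A=0\) and \(\nu(dx)=\e^{-x}\mathbf 1_{\{x>0\}}dx\), then \(M_t(s)=1/(1-s)\) on \([0,1)\). So \(C_X(1)=1=(1-1/m)\Theta_X^m(1)\). A centered Poisson variable has \(M_t=g\), \(C_X(1)=1/3\) and \(\Theta_X^m(1)=1/z\), and it attains the upper constant when \(m\ge m_*\). For \(m<m_*\), take \(\nu(dx)=x^{-2}\e^{-x}\mathbf 1_{\{x>1\}}dx\). Then \(p_X(1)=1\), and \(M_t(1)\to1\) as \(A\to\infty\). For large \(A\) we obtain \(\Theta_X^m(1)=1=p_X(1)\le C_X(1)\). This proves part 1.

The ratio in part 2 is \(\max\{1,z/3\}/(1-1/g(z))\), which decreases strictly on \((0,3]\). We show that \((1-1/g(z))/z\) decreases strictly on \([3,\infty)\). Since \(zg'=zg+2-2g\), its derivative has the sign of
\[
 zg'-g(g-1)=2-g(g+1-z).
\]
Now \(g(3)>3\) and \(g'(3)=(g(3)+2)/3>1\), so convexity gives \(g(z)>z\) on \([3,\infty)\). The last display is therefore negative there.

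In part 3, sufficiency follows from \eqref{eq:sandwich} and the Poisson computation. For necessity, rescale \(t\) so that \(\Theta_X(t)=1\). The Poisson case means that \(Y_t\) is a positive constant. Assume that this fails and that \(p_X(t)<1\). Since \(M_t(1)\le g(3)\), the strict form of Lemma~\ref{lem:comparison} gives \(M_t(1/2)\le g(y/2)\) for some \(y\in(0,3)\). By \eqref{eq:crossing} and \eqref{eq:g}, \(F_t\le y/3\) on \((0,1/2]\). Choose \(s_1>1\) with \(M_t(s_1)<\infty\). On \([1/2,s_1]\), the function \(F_t\) is continuous and less than one at each point. This follows from \eqref{eq:crossing} and \eqref{eq:g} for \(s\le1\), and from \(F_t(s)\le1/s\) for \(s>1\). Beyond \(s_1\) we have \(F_t\le1/s_1\). Hence \(C_X(t)<1\).
\end{proof}

\begin{remark}
Let \(\omega(z)=\e^z-1-z-(\e^3-4)z^2/9\). For \(a>0\), the inequality \(\Theta_X(t)\le a\) is equivalent to
\[
 \int\omega\bigl(\ip tx/a\bigr)\,\nu(dx)\le\frac{m_*-1}{2a^2}\,t^\top At.
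\]
We have \(\omega(z)\le0\) exactly when \(z\le3\). The bound \(b_X/3\) thus asks that the integrand be nonpositive at every jump. Theorem~\ref{thm:sandwich} says that the integrated condition is enough, and that it is necessary up to the factor \(\kappa\). Part 3 also shows that, for \(0<b_X(t)<\infty\), only Poisson projections attain the upper bound in \eqref{eq:old}.
\end{remark}

\begin{corollary}[An explicit radial envelope]
We have \(K_X(t)\le V_X(t)/(2(1-\Theta_X(t)))\) whenever \(\Theta_X(t)<1\). Every positively homogeneous \(q:\R^d\to[0,\infty]\) with this property satisfies \(q\ge\kappa\Theta_X\). If \(U_X=\{t:9K_X(t)\le(\e^3-4)V_X(t)\}\), then
\[
 U_X\subset\{C_X\le1\}\subset\kappa^{-1}U_X.
\]
\end{corollary}

\begin{proof}
By homogeneity, \(q\) has the stated property exactly when every finite value \(q(t)\) is a feasible scale for \(\ip tX\). This means \(q\ge C_X\), as in \cite[Theorem 2.8]{CW}. Now use \eqref{eq:sandwich} and \(U_X=\{\Theta_X\le1\}\).
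\end{proof}

Several levels give a finer sandwich. The nodes below are Chebyshev points, as in the Ehlich--Zeller inequality for polynomials \cite{EZ}, and they do not depend on the law.

\begin{theorem}[Finitely many levels]\label{thm:levels}
Let \(N\ge2\), \(x_k=\sin^2(k\pi/2N)\) and \(m_k=1/(1-x_k)\). Put
\[
 \Gamma_N(t)=\max_{1\le k\le N-1}x_k\,\Theta_X^{m_k}(t).
\]
Then, for every \(t\in\R^d\),
\[
 \Gamma_N(t)\le C_X(t)\le\sec^2\Bigl(\frac\pi{2N}\Bigr)\Gamma_N(t).
\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:level}. Put \(L=\sec^2(\pi/2N)=1/x_{N-1}\). By homogeneity it suffices to show that \(\Gamma_N(t)<1\) implies \(C_X(t)\le L\).

If \(\Gamma_N(t)<1\), then \(M_t(x_k)\le1/(1-x_k)\) for \(0\le k\le N-1\). Let \(0\le s<1/L\). Then \(s\) lies between two consecutive nodes \(a=\sin^2\alpha\) and \(a'=\sin^2\alpha'\), where \(\alpha'-\alpha=\pi/2N\) and \(a'<1\). Convexity gives
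\[
 M_t(s)\le\frac{1-a-a'+s}{(1-a)(1-a')}.
\]
The identities
\[
 1-a-a'=\cos(\alpha+\alpha')\cos(\alpha'-\alpha),\qquad
 2\sqrt{aa'}=\cos(\alpha'-\alpha)-\cos(\alpha+\alpha')
\]
show that \(1-L(1-a-a')=2\sqrt{Laa'}\). Therefore
\[
 (1-a)(1-a')-(1-Ls)(1-a-a'+s)=\bigl(\sqrt L\,s-\sqrt{aa'}\bigr)^2\ge0.
\]
Hence \(M_t(s)\le1/(1-Ls)\), and \(L\) is a feasible scale.
\end{proof}

\section{Variance inflation and the triangle inequality}\label{sec:geometry}

Convexity of \(K_X\) gives a sub-gamma bound for a sum of projections, but with an inflated variance factor. We first determine the cost of removing that inflation. Define \(\Phi:[1,\infty)\to[1,\infty)\) by
\begin{equation}\label{eq:Phi}
 \frac1{3\Phi(r)}=\sup_{z>0}\frac{1-r/g(z)}z.
\end{equation}
By \eqref{eq:var}, a centered Poisson variable with jump size \(y>0\) has least scale \(y/(3\Phi(r))\) when its variance is inflated by the factor \(r\). For \(r>1\), the supremum in \eqref{eq:Phi} is positive and attained, since the objective tends to \(-\infty\) at zero and is positive with limit zero at infinity.

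\begin{lemma}\label{lem:Phi}
The function \(\Phi\) is continuous and nondecreasing, and
\[
 \Phi(1)=1,\qquad \Phi(r)\le\bigl(1+\sqrt{\log r}\bigr)^2,\qquad
 \Phi(r)\sim\tfrac13\log r\quad(r\to\infty).
\]
\end{lemma}

\begin{proof}
Monotonicity is clear, and \(\Phi(1)=1\) by \eqref{eq:g}. Jensen's inequality gives \(g(z)\ge\e^{z/3}\). For \(\ell=\log r>0\), take \(z=3(\ell+\sqrt\ell)\). Then
\[
 1-r/g(z)\ge1-\e^{-\sqrt\ell}\ge\frac{\sqrt\ell}{1+\sqrt\ell},
\]
which yields the upper bound and continuity at \(1\). On \((1,\infty)\), the function \(1/\Phi\) is positive and convex, hence continuous. Only \(z>g^{-1}(r)\) gives a positive value in \eqref{eq:Phi}. This observation and the choice \(z=g^{-1}(r\log r)\) give, for \(r>\e\),
\[
 g^{-1}(r)\le3\Phi(r)\le\frac{g^{-1}(r\log r)}{1-1/\log r}.
\]
Both sides are asymptotic to \(\log r\).
\end{proof}

\begin{theorem}[Nested sandwiches]\label{thm:inflation}
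For each \(t\), the function \(r\mapsto\Phi(r)C_X^r(t)\) is nondecreasing on \([1,\infty)\), and
\begin{equation}\label{eq:nested}
 p_X(t)\le C_X^r(t)\le C_X(t)\le\Phi(r)\,C_X^r(t)\le\frac{b_X(t)}3.
\end{equation}
As \(r\to\infty\), \(C_X^r(t)\) decreases to \(p_X(t)\) and \(\Phi(r)C_X^r(t)\) increases to \(b_X(t)/3\). The factor \(\Phi(r)\) is attained by Poisson laws for every \(r\).
\end{theorem}

\begin{proof}
Let \(1\le q<r\) and \(c>C_X^r(t)\); there is nothing to prove if \(C_X^r(t)=\infty\). Then
\begin{equation}\label{eq:recip}
 1/M_t(s)\ge(1-cs)/r,\qquad s>0.
\end{equation}
Let \(z\) attain the supremum in \eqref{eq:Phi}, and put \(y=3\Phi(r)c\) and \(s_0=z/y\). Then \(cs_0=1-r/g(z)\), so \eqref{eq:recip} gives \(M_t(s_0)\le g(ys_0)\). For \(0<s\le s_0\), \eqref{eq:crossing} yields
\[
 F_t^q(s)\le\frac{1-q/g(ys)}s\le\frac y{3\Phi(q)}.
\]
For \(s\ge s_0\), \eqref{eq:recip} yields
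\[
 F_t^q(s)\le\frac{1-q/r}s+\frac{cq}r\le\frac{1-q/r}{s_0}+\frac{cq}r
 =\frac{1-q/g(ys_0)}{s_0}\le\frac y{3\Phi(q)}.
\]
Thus \(\Phi(q)C_X^q(t)\le\Phi(r)c\), which proves monotonicity. The case \(q=1\) is the third inequality in \eqref{eq:nested}. The first two follow from \eqref{eq:var}, and the last from \(M_t(s)\le g(b_X(t)s)\) when \(b_X(t)<\infty\).

For \(r>1\), formula \eqref{eq:var} gives \(C_X^r(t)\le\Theta_X^r(t)\), and \(\Theta_X^r(t)\to p_X(t)\) as \(r\to\infty\). If \(0<y<b_X(t)\), then \(\theta=\Pp\{Y_t\ge y\}>0\) and \(M_t(s)\ge\theta g(ys)\). Hence \(C_X^r(t)\ge y/(3\Phi(r/\theta))\). Since \(\Phi(r)/\Phi(r/\theta)\to1\), the second limit follows. The Poisson statement is the definition of \(\Phi\).
\end{proof}

So \eqref{eq:old} is the widest member of a nested family of sandwiches that closes on \(C_X\) as \(r\downarrow1\). The limit \(C_X^r\to p_X\), and the asymptotic \(C_X^r\sim b_X/\log r\) for a fixed law with bounded positive jumps, are due to Chen and Wang \cite[Proposition 4.11 and Corollary 5.6]{CWf}. The new points are the monotonicity and the resulting bound, which is uniform over all laws. Their Theorem 5.1, applied to the Poisson law, gives \(\Phi(r)-1\sim\sqrt{r-1}\) as \(r\downarrow1\).

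\begin{theorem}[Sharp triangle inequality]\label{thm:triangle}
Let \(t=t_1+\dots+t_n\) with \(V_X(t)>0\), and let \(c_i\in(0,\infty)\) satisfy \(c_i\ge C_X(t_i)\). Put
\[
 c=\sum_{i=1}^nc_i,\qquad r=\frac c{V_X(t)}\sum_{i=1}^n\frac{V_X(t_i)}{c_i}.
\]
Then \(r\ge1\) and
\begin{equation}\label{eq:triangle}
 C_X(t)\le\Phi(r)\,c\le\bigl(1+\sqrt{\log r}\bigr)^2c.
\end{equation}
For each \(r>1\), the supremum of \(C_X(t)/c\) over all \(d\), \(n\), \(X\), \(t_i\) and \(c_i\) with this value of \(r\) equals \(\Phi(r)\). If we restrict to \(d=n=2\), the supremum is still asymptotic to \(\frac13\log r\) as \(r\to\infty\).
\end{theorem}

\begin{proof}
The triangle inequality for \(\sqrt{V_X}\) and the Cauchy--Schwarz inequality give \(r\ge1\). Put \(\lambda_i=c_i/c\). For \(0\le s<1/c\), convexity gives
\[
 K_X(st)\le\sum_i\lambda_iK_X(st_i/\lambda_i)
 \le\sum_i\frac{s^2V_X(t_i)}{2\lambda_i(1-cs)}=\frac{rV_X(t)s^2}{2(1-cs)}.
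\]
Thus \(C_X^r(t)\le c\), and \eqref{eq:triangle} follows from Theorem~\ref{thm:inflation} and Lemma~\ref{lem:Phi}.

For sharpness, fix \(r>1\) and \(n>r\), and put \(w=n(r-1)/(n-r)\). Let \(P\) be a centered Poisson variable with parameter one. Let each of \(W_1,\dots,W_n\) be \(-L\) times a centered Poisson variable with parameter \(w/L^2\), where \(L>0\) and all these variables are independent. Take
\[
 X=(P+W_1,\dots,P+W_n),\qquad t_i=e_i,\qquad c_i=C_X(e_1),
\]
where \(e_1,\dots,e_n\) is the standard basis. The \(c_i\) are finite and positive, and the variance ratio is \((1+w)/(1+w/n)=r\). Since \(M_{t/n}(s)\ge g(s)/(1+w/n)\),
\[
 \frac{C_X(t)}n\ge\frac1{3\Phi(1+w/n)}.
\]
On the other hand, \(M_{e_1}(s)=(g(s)+wg(-Ls))/(1+w)\). Choose \(s_0>0\) with \(g(s_0)<1+w\), and put \(\varepsilon_L=wg(-Ls_0)\). This tends to zero as \(L\to\infty\). For large \(L\) we have \(M_{e_1}(s_0)\le1\), so \(M_{e_1}\le1\) on \([0,s_0]\) by convexity. For \(s\ge s_0\) we have \(M_{e_1}(s)\le g(s)(1+\varepsilon_L)/(1+w)\). Therefore
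\[
 C_X(e_1)\le\frac1{3\Phi\bigl((1+w)/(1+\varepsilon_L)\bigr)}.
\]
It follows that \(\liminf_{L\to\infty}C_X(t)/c\ge\Phi(1+w)/\Phi(1+w/n)\). As \(n\to\infty\), we have \(w\to r-1\), and the right side tends to \(\Phi(r)\).

For \(d=n=2\), take \(X=(P+G,P-G)\), where \(G\) is an independent centered Gaussian variable with variance \(r-1\). With \(t_i=e_i\) and \(c_i=C_X(e_i)\), the variance ratio is \(r\), and \(C_X(e_1+e_2)=2/3\). Also \(M_{e_i}(s)=(g(s)+r-1)/r\), so Theorem~\ref{thm:sandwich} gives
\[
 C_X(e_i)\le\Theta_X(e_i)=\frac1{g^{-1}(1+(m_*-1)r)}\sim\frac1{\log r}.
\]
Hence \(C_X(t)/c\ge(\frac13+o(1))\log r\). The matching upper bound is \eqref{eq:triangle}.
\end{proof}

In the counterexample of \cite[Proposition 4.1]{CW}, subadditivity fails by the factor \(39/35\). The last example shows that the factor is unbounded even in the plane. By \eqref{eq:triangle}, it can be large only when the variance ratio is exponentially large.

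\section{Regularity}\label{sec:regularity}

Let \(\mathcal C_X=\{t:C_X(t)<\infty\}\). By Theorem~\ref{thm:sandwich}, \(t\in\mathcal C_X\) exactly when \(K_X(st)<\infty\) for some \(s>0\). So \(\mathcal C_X\) is a convex cone, and it equals \(\R^d\) exactly when \(0\in D_X\). Although the pole need not be convex, it has the Lipschitz regularity of a convex function.

\begin{theorem}[Lipschitz continuity]\label{thm:lipschitz}
The pole \(C_X\) is locally Lipschitz on the interior of \(\mathcal C_X\). It is finite and Lipschitz on all of \(\R^d\) if and only if \(0\in D_X\).
\end{theorem}

\begin{proof}
The functions \(K_X\), \(V_X\) and \(C_X\) are invariant under translations by \(\ker\Sigma\). We may therefore restrict to the range of \(\Sigma\) and assume that \(\Sigma\) is positive definite. It is enough to prove a Lipschitz bound near each nonzero interior point \(u_0\) of \(\mathcal C_X\). Indeed, if \(0\) is an interior point, then \(\mathcal C_X=\R^d\), and compactness of the sphere and homogeneity give a global bound.

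Write \(\mathcal B_a\) for the closed ball of radius \(a\) about \(u_0\). Choose \(\eta>0\) and a cube \(Q\) with \(\mathcal B_{3\eta}\subset Q\subset\mathcal C_X\setminus\{0\}\). Choose \(\rho>0\) such that \(K_X(\rho v_j)<\infty\) at all vertices \(v_j\) of \(Q\). By convexity, \(K_X(\rho v)\le K_0<\infty\) for all \(v\in Q\). On \(Q\), the function \(V_X\) is Lipschitz and bounded away from zero. Let \(u,u'\in\mathcal B_\eta\) with \(\varepsilon=\|u-u'\|/\eta\in(0,1]\). We prove
\begin{equation}\label{eq:lip}
 F_{u'}(s)\le C_X(u)+L\varepsilon,\qquad s>0,
\end{equation}
where \(L\) denotes constants independent of \(u,u',s\). By \eqref{eq:var} and symmetry, this suffices. Put \(s_0=\rho\eta/(2(\|u_0\|+\eta))\).

First let \(s\le s_0\). Put
\[
 \chi(z)=\e^z-1-z-\frac{z^2}2=\frac{z^3}2\int_0^1(1-\beta)^2\e^{z\beta}\,d\beta,
 \qquad
 \mathcal N=\{x:\ip vx\le0\text{ for all }v\in\mathcal B_{2\eta}\}.
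\]
Let \(J_1(u,s)\) and \(J_2(u,s)\) be the \(\nu\)-integrals of \(s^{-3}\chi(s\ip ux)\) over \(\mathcal N^c\) and \(\mathcal N\), and let \(J=J_1+J_2\). Then \(K_X(su)=s^2V_X(u)/2+s^3J(u,s)\), and so
\begin{equation}\label{eq:FJ}
 F_u(s)_+=\frac{2J(u,s)_+}{V_X(u)+2sJ(u,s)_+}.
\end{equation}

If \(x\notin\mathcal N\), some \(v\in\mathcal B_{2\eta}\) has \(\ip vx>0\). Since \(v+\eta x/\|x\|\in Q\), we get \(\max_j\ip{v_j}x\ge\eta\|x\|\). Finiteness of the \(K_X(\rho v_j)\) then implies
\[
 \int_{\mathcal N^c}\|x\|^3\e^{\rho\eta\|x\|/2}\,\nu(dx)<\infty.
\]
Using \(|\chi(z)|\le|z|^3\e^{|z|}\) and \(|\chi'(z)|\le z^2\e^{|z|}\), we obtain
\[
 |J_1(u,s)|\le L,\qquad |J_1(u',s)-J_1(u,s)|\le L\varepsilon.
\]

If \(x\in\mathcal N\), then \(\ip ux\le-\eta\|x\|\), and hence \(\ip{u'}x\le(1-\varepsilon)\ip ux\le0\). The function \(\chi\) is increasing. Its integral form shows that \(\chi(\lambda z)\le\lambda^3\chi(z)\le0\) for \(z\le0\) and \(0\le\lambda\le1\). Thus \(J_2(u',s)\le(1-\varepsilon)^3J_2(u,s)\le0\), and these integrals are finite by the second-moment assumption. Combining the two parts gives \(J(u,s)_+\le L\) and
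\[
 J(u',s)\le(1-\varepsilon)^3J(u,s)+L\varepsilon\le J(u,s)_++L\varepsilon.
\]
The same holds with \(u\) and \(u'\) exchanged. By \eqref{eq:FJ}, \(|F_{u'}(s)_+-F_u(s)_+|\le L\varepsilon\), which proves \eqref{eq:lip} for \(s\le s_0\).

Now let \(s\ge s_0\), and put \(c'=C_X(u)+\varepsilon/\rho\). If \(sc'\ge1\), then \(F_{u'}(s)\le1/s\le c'\). Otherwise \(\lambda=s\varepsilon/\rho<1\). With \(v=u+(u'-u)/\varepsilon\in Q\), write
\[
 su'=(1-\lambda)\,\frac{(1-\varepsilon)s}{1-\lambda}\,u+\lambda\,\rho v.
\]
Convexity and the sub-gamma bound in the direction \(u\) give
\[
 K_X(su')\le\frac{(1-\varepsilon)^2s^2V_X(u)}{2\bigl(1-\lambda-(1-\varepsilon)sC_X(u)\bigr)}+\lambda K_0
 \le\frac{s^2V_X(u)}{2(1-c's)}+\frac{s\varepsilon K_0}\rho.
\]
Since \(s\ge s_0\) and \(V_X(u)/V_X(u')\le1+L\varepsilon\), it follows that \(M_{u'}(s)\le(1+L\varepsilon)/(1-c's)\). Hence \(1/M_{u'}(s)\ge1-c's-L\varepsilon\), and \(F_{u'}(s)\le c'+L\varepsilon/s_0\). This completes the proof of \eqref{eq:lip}.
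\end{proof}

The restriction to the interior is needed, since the example in \cite[Proposition 4.3]{CW} is discontinuous at a boundary point of \(\mathcal C_X\). The piecewise-linear poles of \cite[Theorem 5.1]{CW} show that differentiability can fail at nonzero interior points.

\section{Subadditivity and exact radial models}\label{sec:models}

For a fixed L\'evy measure \(\nu\) with finite second moment, write \(X_A\) for the centered vector with Gaussian covariance \(A\). The gauge \(p=p_{X_A}\) does not depend on \(A\).

\begin{theorem}[L\'evy measures that force subadditivity]\label{thm:subadditive}
Let \(d\ge2\) and \(0\in D_{X_0}\). The following are equivalent:
\begin{enumerate}
\item \(C_{X_A}\) is subadditive for every positive definite \(A\);
\item \(C_{X_0}=p\);
\item \(C_{X_A}=p\) for every positive semidefinite \(A\).
\end{enumerate}
\end{theorem}

\begin{proof}
A scale that is feasible for \(X_0\) is feasible for \(X_A\). Hence \(p\le C_{X_A}\le C_{X_0}\), and (2) implies (3). Since \(p\) is sublinear, (3) implies (1).

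Assume (1). Fix \(t\), a nonzero vector \(w\perp t\), and \(\varepsilon>0\). Let \(A=\varepsilon I+Nww^\top\) with \(N>0\). Then \(C_{X_A}(t)=C_{X_{\varepsilon I}}(t)\). For \(u=t\pm w\), we have \(u^\top Au\to\infty\) as \(N\to\infty\). So for each \(a>p(u)\),
\[
 \frac{2K_{X_A}(u/a)}{V_{X_A}(u/a)}\longrightarrow1<m_*,
\]
and \(\limsup_N\Theta_{X_A}(u)\le p(u)\). Subadditivity and Theorem~\ref{thm:sandwich} now give
\[
 2C_{X_{\varepsilon I}}(t)\le p(t+w)+p(t-w).
\]
The function \(p\) is finite and convex, hence continuous. Letting \(w\to0\), we get \(C_{X_{\varepsilon I}}(t)\le p(t)\). Therefore
\[
 K_{X_0}(st)\le\frac{s^2\bigl(V_{X_0}(t)+\varepsilon\|t\|^2\bigr)}{2(1-sp(t))},\qquad0\le s<1/p(t).
\]
Letting \(\varepsilon\downarrow0\) proves (2).
\end{proof}

A nonzero L\'evy measure with bounded support has \(p\equiv0\) and \(C_{X_0}\not\equiv0\). For \(d\ge2\), every such measure therefore gives a pole that is not subadditive for some Gaussian component.

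We next give a structural condition for (2). Write \(\nu\) in polar form,
\[
 \nu(S)=\int_{\mathbb S^{d-1}}\mu(d\xi)\int_0^\infty\mathbf 1_S(y\xi)\,\nu_\xi(dy),
 \qquad 0<v_\xi:=\int_0^\infty y^2\,\nu_\xi(dy)<\infty,
\]
where \(\mu\) is a finite measure and \((\nu_\xi)\) is a measurable family. Define
\[
 T_\xi(a)=\frac1{v_\xi}\int_0^\infty(y-a)_+^2\,\nu_\xi(dy),\qquad a\ge0.
\]
Condition \eqref{eq:nwu} below is the ``new worse than used'' property of reliability theory \cite{BP}. Ageing comparisons were first applied to the pole in \cite{Chen}, in connection with the third-cumulant bound.

\begin{theorem}[Radial formula]\label{thm:radial}
Suppose that, for \(\mu\)-almost every \(\xi\),
\begin{equation}\label{eq:nwu}
 T_\xi(a+a')\ge T_\xi(a)T_\xi(a'),\qquad a,a'\ge0.
\end{equation}
Then \(\tau_\xi=-\lim_{a\to\infty}a^{-1}\log T_\xi(a)\) exists in \([0,\infty)\) for \(\mu\)-almost every \(\xi\). For every Gaussian component and every \(t\),
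\begin{equation}\label{eq:radial}
 C_X(t)=p_X(t)=\esssup_{\xi}\frac{\ip t\xi_+}{\tau_\xi},
\end{equation}
where the essential supremum is taken with respect to \(\mu\) and \(0/0=0\). Condition \eqref{eq:nwu} holds whenever \(\nu_\xi\) has a positive log-convex density on \((0,\infty)\).
\end{theorem}

\begin{proof}
Let \(R_\xi\) be the product of a variable with law \(y^2\nu_\xi(dy)/v_\xi\) and an independent variable with density \(2(1-\beta)\) on \((0,1)\). As in \cite[Proposition 2.2]{Chen}, \(\Pp\{R_\xi>a\}=T_\xi(a)\). The integral form of \(g\) gives
\begin{equation}\label{eq:polarK}
 K_X(st)=\frac{s^2}2\Bigl(t^\top At+\int\ip t\xi^2v_\xi\,\E\e^{s\ip t\xi R_\xi}\,\mu(d\xi)\Bigr).
\end{equation}
Replacing the expectation by one turns the bracket into \(V_X(t)\).

The function \(T_\xi\) is continuous with \(T_\xi(0)=1\), so \eqref{eq:nwu} makes it positive everywhere. By Fekete's lemma for the subadditive function \(-\log T_\xi\), the limit \(\tau_\xi\) exists and equals \(\inf_{a>0}(-a^{-1}\log T_\xi(a))\). Thus \(T_\xi(a)\le\e^{-\tau_\xi a}\), and
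\[
 \E\e^{\theta R_\xi}\le\frac1{1-\theta/\tau_\xi}\quad(0\le\theta<\tau_\xi),
 \qquad \E\e^{\theta R_\xi}=\infty\quad(\theta>\tau_\xi).
\]
The second statement follows from Markov's inequality and the definition of \(\tau_\xi\).

Let \(c\) be the right side of \eqref{eq:radial}. If \(0\le s<1/c\), the expectation in \eqref{eq:polarK} is at most \(1/(1-cs)\) for almost every \(\xi\); for \(\ip t\xi\le0\) it is at most one. Hence \(C_X(t)\le c\). If \(s>1/c\), the expectation is infinite on a set of positive \(\mu\)-measure on which \(\ip t\xi>0\). Hence \(p_X(t)\ge c\). Since \(p_X\le C_X\), this proves \eqref{eq:radial}.

If \(\nu_\xi\) has a log-convex density \(f\), then \(T_\xi(a)=v_\xi^{-1}\int_0^\infty y^2f(y+a)\,dy\) is log-convex by H\"older's inequality. A convex function on \([0,\infty)\) that vanishes at zero is superadditive, and \eqref{eq:nwu} follows.
\end{proof}

\begin{remark}
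Completely monotone densities are log-convex. So \eqref{eq:radial} holds for every centered law with finite second moment in the Goldie--Steutel--Bondesson class on \(\R^d\) \cite{BMS}. That class contains the Thorin class and the tempered stable laws of \cite{Rosinski}. Finitely many gamma rays give \cite[Theorem 5.1]{CW}. Scalar special cases appear in \cite{Chen,CWd,CWf}.
\end{remark}

\section{Discussion}\label{sec:discussion}

Up to the factor \(1/\kappa\), the unit ball of the pole is the region where the cumulant is at most \((\e^3-4)/9\) times the variance. This description remains informative when the domain gauge is zero and the jump radius is infinite. Both the sandwich and the triangle inequality come from one fact: if \(M_t\) lies below a Poisson transform at some argument, it does so at all smaller arguments.

Three questions remain. The ratio \(1/\kappa\) is optimal among the level gauges \(\Theta_X^m\), but we have not excluded a better test function in place of \(\omega\). The factor \(\Phi(r)\) is exact when the number of summands is unrestricted, while for two summands we know the optimal factor only asymptotically as \(r\to\infty\). Finally, Theorem~\ref{thm:subadditive} concerns conditions on the L\'evy measure alone. It does not characterize subadditivity for one prescribed pair \((A,\nu)\).

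\end{document}
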